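# Exact DBSCAN via almost linearly many similarity queries

Claude

*Autonomous unpublished manuscript*

## Abstract

DBSCAN clusters a dataset through its $\epsilon$-neighborhood graph. If the data can be accessed only by asking whether two points are similar, building this graph seems to require of order $n^2$ queries. Jiang, Jang and Łącki showed that $O(n\log n)$ random queries recover clusters that are well separated. We show that adaptive queries recover the graph itself. Take $n$ i.i.d. points from a positive Hölder density on a compact manifold of any fixed dimension $D\ge2$, and any smooth nondegenerate similarity function. The manifold, the density and the similarity are all unknown. For every $\theta>0$, our algorithm makes $n^{1+\theta}$ one-bit queries in a constant number of rounds, and with high probability it determines every edge and every non-edge. This gives the exact output of DBSCAN for all values of MinPts, with no separation assumption. When $\epsilon\to0$, the cost is $O(n\epsilon^{-D}\log n+n^{1+\theta})$, and $\Omega(n\epsilon^{-D})$ queries are necessary. Non-adaptive algorithms need $\Omega(n^2)$ queries just to identify the core-points.

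## 1 Introduction

DBSCAN [1] is among the most widely used clustering procedures. It joins two points when they are within distance $\epsilon$, and calls a point a core-point when its degree is at least MinPts. Its clusters are the connected components of the core-points, with their neighbors attached. The procedure makes sense for any notion of similarity. When similarity is supplied by a black box, such as a learned model, the natural measure of cost is the number of pairs examined.

Jiang, Jang and Łącki [2] proposed SNG-DBSCAN, which examines a uniform sample of the pairs and keeps one bit about each. If the clusters are separated from one another and from the noise, then $O(n\epsilon^{-D}\log n)$ queries recover them. Without a density gap, their guarantee is an approximation of a level-set. They suggest adaptive sampling as a direction for further work. This leads to a basic question: how many similarity queries are needed to obtain exactly what DBSCAN would return?

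The difficulty is one of precision. For fixed $\epsilon$, moving a point by about $1/n$ changes its neighbors. Sample points are about $n^{-1/D}$ apart, so a point cannot inherit its neighbors from a nearby point. Degrees fluctuate at relative scale $n^{-1/2}$, and subsampled degrees fluctuate far more. Triangulation is unavailable because we know neither the geometry nor the position of a single point.

We show that almost linearly many queries suffice nonetheless.

* **Fixed radius (Theorem 1).** For every $\theta>0$, the whole graph is recovered from $n^{1+\theta}$ queries, even though it has $\Theta(n^2)$ edges. The exponent does not depend on the dimension.
* **Vanishing radius (Theorem 2).** If $\epsilon$ is polynomially small, the whole graph is recovered from $O(n\epsilon^{-D}\log n)$ queries. This is the budget that [2] uses for well-separated clusters.
* **Lower bounds (Theorem 3).** The vanishing-radius bound is optimal up to its logarithmic and $n^\theta$ factors. Without adaptivity, exact DBSCAN takes $\Omega(n^2)$ queries. If only first derivatives of the similarity are controlled, recovering the graph takes $\Omega(n^{2-1/D})$.

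The algorithm builds its own coordinates and then repeatedly improves them. Given approximate coordinates, it learns the boundary of each point's neighborhood from few queries. It then uses weighted *volumes* of this neighborhood as the point's new coordinates. To first order, the new error is the old error averaged over the boundary. Two successive averages over transversal boundaries produce a slowly varying function. Such an error is harmless, since it amounts to another choice of coordinates. The remaining error is smaller by a power of $n$, so a constant number of repetitions brings the precision close to $1/n$.

Our results concern the number of queries. The algorithm runs in polynomial time for fixed $D$, but we do not claim near-linear time. The guarantees are asymptotic, and we report no experiments.

## 2 Related Work

Many methods accelerate DBSCAN by using the coordinates of the data [3, 4], or real-valued distances together with the triangle inequality [5]. NG-DBSCAN [6] accepts general similarities but is approximate. DBSCAN++ [7] subsamples vertices, and attains the minimax rate for $\beta$-regular level-sets with about $n^{1+D/(2\beta+D)}$ distance evaluations. We use only the bits that SNG-DBSCAN uses, and we reproduce DBSCAN exactly. Its statistical guarantees, such as those in [8], therefore carry over whenever their assumptions and ours both hold.

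A second line of work reconstructs a hidden graph from queries [9]. The closest result is by Stegehuis and Weedage [10]. They reconstruct random geometric graphs on the two-dimensional torus from the stronger hop-distance queries. In the dense regime their query count is of the order of the number of edges, up to logarithms. For disjoint unions of cliques, the trade-off between queries and rounds is known [11]. Active ranking with a known embedding [12] and active seriation in one dimension [13] are also related. We know of no earlier almost linear bound for recovering a neighborhood graph from adjacency queries when $D\ge2$, even for Euclidean distance.

A third line estimates latent geometry from the *entire* graph [14, 15, 16]. Dani, Díaz, Hayes and Moore [15] reach error $O(\sqrt{\log n/n})$ in the unit square. Huang, Jiradilok and Mossel [16] reach $\tilde O(n^{-2/(D+5)})$ on manifolds, in a different model with soft connection probabilities. In our problem, errors of these sizes would leave polynomially many pairs per point undecided.

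Several of our ingredients are borrowed. Algorithm 1 is disagreement-based active learning [17] of a smooth boundary, as in [18, 19], where the coordinates are given. Comparing neighborhoods to locate points roughly is standard; see [16]. Formula (2) below is a control-variate estimator. The smoothing effect of repeated averages over hypersurfaces is classical in harmonic analysis [20], and we prove the elementary case that we need. Absorbing a mollified error into a change of coordinates is in the spirit of Nash–Moser iteration [21].

## 3 Algorithm

The points $x_1,\dots,x_n$ are drawn i.i.d. from a distribution $P$ on a smooth manifold $M$ without boundary, of dimension $D\ge2$. A query on a pair of indices returns
$$A(x_i,x_j):=\mathbf 1\{K(x_i,x_j)\le0\},$$
where $K$ is an unknown symmetric $C^\infty$ function. The usual example is $K(x,y)=|x-y|^2-\epsilon^2$. We write
$$N(x):=\{y:K(x,y)\le0\},\qquad S(x):=\{y:K(x,y)=0\},\qquad N(\mathcal X):=\bigcup_{x\in\mathcal X}N(x).$$
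The degree of a point counts the point itself.

The algorithm is given $D$, a Hölder exponent $\alpha\in(0,1]$ of the density, and $\theta\in(0,1)$. It sets
$$h:=n^{-\theta/(14D)},\qquad \eta:=h^{\alpha/5},\qquad \delta_t:=h\eta^{t+4},\qquad m_t:=\lceil h^{-5D}/\delta_t\rceil .$$
Let $T$ be the largest integer with $\delta_T\ge h^{-6D}/n$. Then $T\ge0$ does not depend on $n$, $m_T=o(n)$, and $n\delta_T\le h^{-6D-1}$.

The first $\lceil\log^3n\rceil$ points are called *landmarks*. A *fresh batch* is a block of further sample points that is disjoint from all other batches. Let $\varphi$ be the standard radial mollifier on the unit ball, and let $\varphi_W(z):=W^{-D}\varphi(z/W)$. We write $z=(z',z_D)$ for $z\in\mathbb R^D$.

The construction involves finitely many choices of landmarks, boxes and rational constants. We call the list of these choices a *plan*. The analysis shows that a short correct plan exists, and the algorithm tries all short plans.

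**Gates.** Query every point against one fresh batch of size $m_0$. Let $\widehat\Delta(x,\tilde x)$ be the fraction of the batch on which $x$ and $\tilde x$ receive different answers. For a landmark $a$ and a constant $c>0$, put
$$\widehat\psi(x):=(2c-\widehat\Delta(a,x))_+ .$$
The set $G=\{\widehat\psi>0\}$ is a *gate*. It provides a rough test of closeness to $a$.

**Charts.** A *chart* is a gate $G$ together with a map $\Phi:G\to\mathbb R^D$ that we can evaluate by queries. We call $\Phi(x)$ the *label* of $x$. A chart of level $0$ uses $D$ gate functions $\widehat\psi_1,\dots,\widehat\psi_D$ and a fresh batch of size $m_0$:
$$\Phi_k(x):=\frac1{m_0}\sum_{y\in\text{batch}}A(x,y)\,\widehat\psi_k(y). \tag{1}$$

**Learning a boundary.** Fix a chart $(G,\Phi)$ of level $t$ and a box $Q=Q'\times J$, where $J$ is an interval. The plan may first permute and reflect the label coordinates. Call $y$ *inside* if $y\in G$ and $\Phi(y)\in Q$.

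Given a polynomial $\pi_s$ and a constant $B'$, the *margin rule of stage $s$* looks at $\Phi_D(y)-\pi_s(\Phi'(y))$. It answers $1$ if this is below $-B'\delta_s$ and $0$ if it is above $B'\delta_s$. Otherwise it leaves $y$ undecided.

> **Algorithm 1: Fit**
>
> **Inputs:** a point $x$, a level-$t$ chart, a box $Q$, constants $B,B'$, and a fresh batch $y_1,\dots,y_{m_t}$ shared by all $x$.
>
> For $s=0,\dots,t$:
>
> 1. Determine $A(x,y_j)$ for each inside $y_j$ with $j\le m_s$. Use the margin rule of stage $s-1$, and query only if it is undecided or $s=0$.
> 2. By linear programming, find a polynomial $\pi_s$ of degree at most $d:=\lceil h^{-2}\rceil$ in each variable such that:
>    * its first partial derivatives are at most $B$ in absolute value on a grid of mesh $h^5$ in $Q'$;
>    * for each such $y_j$, with label $z$, we have $z_D\le\pi_s(z')+B\delta_s$ if $A(x,y_j)=1$, and $z_D\ge\pi_s(z')-B\delta_s$ otherwise.
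>
> **Return** $\pi_t$ and the answers found at stage $t$.

**Refining a chart.** Each coordinate of a level-$(t+1)$ chart is computed from its own level-$t$ chart $(G,\Phi)$, box $Q$ and fresh batch. Run Algorithm 1 on $x$, put $W:=\delta_t/\eta^2$, and define
$$\chi_x:=\varphi_W*\mathbf 1\{z_D\le\pi_t(z')\}.$$
Let $\widehat\mu(z)$ be the fraction of the batch whose label lies in the ball of radius $h$ about $z$, divided by the volume of that ball. Let $w$ be a translate and dilate of $\varphi$ supported in the interior of $Q$. The new coordinate is
$$\widehat F(x):=\int w(z)\chi_x(z)\,dz+\frac1{m_t}\sum_{\substack{y\in\text{batch}\\ y\text{ inside}}}\frac{w(\Phi(y))}{\widehat\mu(\Phi(y))}\Big(A(x,y)-\chi_x(\Phi(y))\Big). \tag{2}$$
This estimates the $w$-weighted Lebesgue volume of $N(x)$ in label space. Only points close to $S(x)$ contribute to the sum, which is why its sampling error can be far below $n^{-1/2}$.

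> **Algorithm 2: Exact neighborhoods**
>
> **Inputs:** $\theta,D,\alpha$ and a set $I$ of indices.
>
> 1. Carry out every plan of at most $(\log\log n)^2$ bits. Abandon a plan if a step is undefined or if it would use more than $n^{1+\theta/2}$ queries.
>    * Compute the labels of all sample points in the plan's charts, for levels $0,\dots,T$.
>    * The plan lists *patches* of two kinds. The first kind is a product of two gates, on which we answer $1$. The second consists of the pairs $(x,y)$ with $x$ in a gate and $y$ inside for a level-$T$ chart and a box. There we run Algorithm 1 on $x$, apply the margin rule of stage $T$, and query the undecided pairs.
>    * Answer $0$ outside the patches. This gives a candidate for the rows $I$ of the adjacency matrix.
> 2. For every two different candidates, query one entry on which they differ.
>
> **Return** a candidate that agrees with all the answers from step 2.

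There are $n^{o(1)}$ plans. Algorithm 2 therefore makes $n^{1+\theta/2+o(1)}$ queries, in $O(T^2+1)$ rounds. Real quantities are needed only to inverse-polynomial precision, so the running time is polynomial for fixed $D$.

## 4 Theoretical Analysis

We say that an event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Constants $c,C$ may depend on the model, on $\theta$ and on the plan, but not on $n$. The word *fixed* means nonrandom and independent of $n$. We work in local coordinates, and write $\nabla_1K$ and $\nabla_2K$ for the gradients in the two arguments.

We treat a fixed radius first, then a vanishing radius, and finally lower bounds.

### 4.1 Recovering the Graph at a Fixed Radius

Our assumption has three parts. The first says that neighborhoods are bounded and have smooth boundaries. The second says that distinct points have distinct neighborhoods. The third says that the boundaries passing through a point face in enough directions. No triangle inequality, convexity or separation of clusters is required.

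**Assumption 1.** $P$ has a locally bounded density $f$, which is positive and locally $\alpha$-Hölder on an open set $\Omega\subseteq M$. Moreover:

* (i) $K(x,x)<0$ for all $x$, $N(\mathcal X)$ is compact whenever $\mathcal X$ is, and $\nabla_2K\neq0$ wherever $K=0$.
* (ii) For all $x\in\Omega$ and $\tilde x\ne x$, some $y\in\Omega$ has $K(x,y)K(\tilde x,y)<0$.
* (iii) For every $x\in\Omega$ there are $D+1$ points $y\in S(x)\cap\Omega$ such that any $D$ of the vectors $\nabla_1K(x,y)$ are linearly independent.

Lemma 5 verifies the assumption for the standard examples. The analysis has three steps:

1. We construct gates and initial charts (Lemma 1).
2. We show that a chart lets us learn boundaries to its own precision (Lemma 2), and that these boundaries give a more precise chart (Lemma 3).
3. We show that the final charts decide all but $n^{\theta/2}$ pairs per point (Lemma 4).

The next definition is the induction hypothesis. It splits a label into a genuine coordinate, an error that has been averaged once, and a smaller unstructured error.

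**Definition 1.** Let $p\in\Omega$ and $\xi\ne0$. A level-$t$ chart $(G,\Phi)$ is *good at $p$, avoiding $\xi$*, if the following holds w.o.p. The gate contains a fixed neighborhood of $p$ and lies in a fixed coordinate ball $U$. On $G$ we have $\Phi=\Psi+r+e$, where:

* (a) $\Psi:U\to\mathbb R^D$ is smooth, with $\|\nabla\Psi\|_{C^\alpha}\le C$ and $\|\nabla\Psi\|_{C^j}\le C_jh^{-j}$ for all integers $j\ge0$. Also $\|\Psi-\Psi^\infty\|_{C^1}=o(1)$ for a fixed bi-Lipschitz $C^1$ map $\Psi^\infty$.
* (b) Each component of $r$ has the form
$$x\mapsto \frac1W\int\beta\big(x,y,K(x,y)/W\big)\,dy,\qquad 0<W\le h,$$
where $\beta$ is measurable and $\|\beta(\cdot,y,\tau)\|_{C^\alpha(U)}\le C\delta_t$. The function $\beta$ vanishes unless $|\tau|\le C$ and $y$ lies in a fixed compact set $Z$. For every $y\in Z$, the vectors $\nabla_1K(p,y)$ and $\xi$ are linearly independent.
* (c) $|e|\le C\eta\delta_t$.

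In particular $|\Phi-\Psi|\le C\delta_t$. The map $\Psi$ is random, and the algorithm never learns it.

**Lemma 1 (Starting point).** *Suppose Assumption 1 holds, and let $p\in\Omega$. For every neighborhood $U$ of $p$, there is a gate that w.o.p. lies in $U$ and contains a fixed neighborhood of $p$. There is also a level-$0$ chart that is good at $p$ and avoids every direction.*

The next lemma shows that errors in the labels cost Algorithm 1 only a constant factor in precision.

**Lemma 2 (Boundaries).** *Suppose Assumption 1 holds. Let $K(p,q)=0$, let $(G,\Phi)$ be a good chart at $q$ of level $t\le T$, and let $Y$ be a neighborhood of $q$. There are a neighborhood $U$ of $p$, a box $Q$ with $\Psi^\infty(q)$ in its interior, and constants $B,B'$ such that the following holds w.o.p. The inside points lie in $Y$ and include a fixed neighborhood of $q$. For all $x\in U$ and $s\le t$:*

* *(a) On a fixed neighborhood of $Q$, the image of $N(x)$ under $\Psi$ is $\{z_D\le g_x(z')\}$ for some function $g_x$, and $|\pi_s-g_x|\le C\delta_s$ on $Q'$.*
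* *(b) The margin rule of stage $s$ is never wrong on an inside point $y$, and it is undecided only if $|K(x,y)|\le C\delta_s$.*
* *(c) Algorithm 1 makes $O(h^{-6D})$ queries.*

The central step is that formula (2) gains a factor of $\eta$.

**Lemma 3 (Refinement).** *Suppose Assumption 1 holds and $t<T$. If good level-$t$ charts exist for every $p\in\Omega$ and every $\xi\neq0$, then so do good level-$(t+1)$ charts.*

**Lemma 4 (Exact rows).** *Suppose Assumption 1 holds, and let $\mathcal X$ be compact with $N(\mathcal X)\subseteq\Omega$. Then w.o.p., for every $I\subseteq\{i:x_i\in\mathcal X\}$, Algorithm 2 returns the rows $I$ of the adjacency matrix without error.*

We can now state the main result.

**Theorem 1.** *Suppose Assumption 1 holds and $\theta\in(0,1)$. For large $n$, each of the following can be done w.o.p. with at most $n^{1+\theta}$ queries, in polynomial time, and in a number of rounds depending only on $\theta,D,\alpha$.*

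* *(a) If $M=\Omega$ is compact, recover the entire neighborhood graph, and hence the output of DBSCAN for every MinPts.*
* *(b) In general, let $\kappa>0$ be such that $N(x)\subseteq\Omega$ whenever $P(N(x))\ge\kappa/2$. Recover all edges at every vertex of degree at least $\kappa n$, and hence the output of DBSCAN for every $\mathrm{MinPts}\ge\kappa n$.*

*The algorithm is given only $\theta,D,\alpha$, and $\kappa$ in case (b).*

**Remark 1.** Part (b) applies, for example, to every nondegenerate Gaussian mixture in $\mathbb R^D$, with any $\epsilon$ and any $\kappa$. The level may be critical for the density, and two clusters may be joined by a single edge. Part (a) applies equally to spectral clustering or any other procedure that reads only the graph.

### 4.2 Recovering the Graph at a Vanishing Radius

Consistent level-set estimation requires $\epsilon\to0$. For this regime we threshold one dissimilarity at varying radii.

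**Assumption 2.** $M$ is compact, $f$ is positive and $\alpha$-Hölder, and $K=\rho-\epsilon^2$. Here $\rho$ is smooth and symmetric, zero on the diagonal and positive off it. The Hessian of $\rho(x,\cdot)$ at $x$ is positive definite.

For instance, $\rho$ may be the squared distance between the images of two points under any smooth embedding, such as a feature map. The dimension of the feature space plays no role.

**Lemma 5 (Examples).** *Conditions (i)–(iii) hold in both of the following cases.*

* *(a) $K=|x-y|^2-\epsilon^2$ on $\mathbb R^D$, and every sphere of radius $\epsilon$ centered in $\Omega$ meets $\Omega$.*
* *(b) Assumption 2 holds, $\Omega=M$, and $\epsilon$ is any sufficiently small constant.*

**Theorem 2.** *Suppose Assumption 2 holds, $\epsilon=\epsilon_n\to0$, and $\theta\in(0,1)$. There is an algorithm, given $\theta,D,\alpha,\epsilon$ and a sufficiently large constant $C_0$, which with probability $1-O(1/n)$ recovers the entire neighborhood graph from*
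$$O\big(n\epsilon^{-D}\log n+n^{1+\theta}\big)$$
*queries in a constant number of rounds.*

**Remark 2.** If $\epsilon\le n^{-c}$, take $\theta<cD$. The cost is then $O(n\epsilon^{-D}\log n)$, which is the bound in Remark 1 of [2]. Their theorem allows discontinuous densities but requires separated clusters, so neither set of assumptions contains the other.

### 4.3 Lower Bounds

All three lower bounds use the flat torus $\mathbb R^D/\mathbb Z^D$ with its usual distance, a radius $\epsilon\le1/8$, and the density $f(x)=1+\frac12\cos(2\pi x^{(1)})$. Let $V$ be the volume of an $\epsilon$-ball, and let $\mathrm{MinPts}=\lceil Vn\rceil$. Let $K_0$ be a smooth symmetric function defining the graph, equal to $\operatorname{dist}^2-\epsilon^2$ near its zero set. Our upper bounds apply to this model.

**Theorem 3.**

* *(a) Fix $\epsilon$. There is $c>0$ such that, for large $n$, every non-adaptive algorithm that queries at most half of the pairs returns the wrong set of core-points with probability at least $c$.*
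* *(b) If $n\epsilon^D\to\infty$, every adaptive algorithm that finds the core-points with probability at least $0.9$ makes $\Omega(n\epsilon^{-D})$ queries in expectation.*
* *(c) Fix $\epsilon$, an integer $\ell\ge1$, and $a>0$. There is $c>0$ with the following property. An algorithm that recovers the graph with probability $1-c$, for all smooth symmetric $K$ with $\|K-K_0\|_{C^\ell}\le a$, needs $\Omega\big(n^{2(2D-1)/(2D-1+\ell)}\big)$ queries in the worst case.*

**Remark 3.** Part (a) covers uniform edge sampling and uniform vertex sampling, with any post-processing. For $\ell=1$, the exponent in part (c) is $2-1/D$. So an analysis that uses only Lipschitz bounds and covering numbers cannot give Theorem 1(a).

## 5 Conclusion

For smooth similarities and smooth data distributions, the neighborhood graph can be recovered exactly from $n^{1+\theta}$ of its entries, provided they are chosen adaptively. It remains open whether $n^{\theta}$ can be replaced by a polylogarithmic factor for analytic similarities. It is also open how much of the saving in queries can be turned into a saving in running time.

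## Broader Impact

The results may help where comparing two items is expensive. They also show that, in this model, limiting an adaptive user to a small fraction of the pairs does not keep the other pairs private.

## Appendix A: Proofs

### A.1 Conventions and tools

For use in Theorem 2, we prove Lemmas 1–4 in slightly greater generality. The model $(K,P)$ may depend on $n$, provided it *converges* to a model $(K^\infty,P^\infty)$ satisfying Assumption 1. This means:

* $K-K^\infty$ is supported in a fixed compact set and tends to $0$ in $C^\infty$;
* $P\to P^\infty$ weakly, with locally uniformly bounded densities;
* $f\to f^\infty$ in $C^\alpha$ on compact subsets of $\Omega$.

Base points, neighborhoods and boxes are always chosen for the limit model. Conditions on them, such as $K(p,q)=0$ or $N(\mathcal X)\subseteq\Omega$, refer to the limit. The estimates use only derivative bounds and strict inequalities on compact sets, so they hold uniformly for large $n$. For Theorem 1, take a constant sequence.

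Once the landmarks and batches are drawn, gates and labels are functions of the position $x\in M$. Our estimates are uniform in $x$. They therefore apply to every sample point, including points that belong to a batch.

By condition (i), for $x$ in a compact set, $Y$ compact, and small $|b|$ and $W$,
$$\operatorname{vol}\{y\in Y:|K(x,y)-b|\le W\}\le CW. \tag{3}$$
The same bound holds for the probability of this set.

**Lemma 6 (Sampling).** *Let $P_m$ be the empirical measure of $m\le n$ i.i.d. points, and let $\Lambda\ge\log^2n$. Let $\mathcal F$ be a class of functions, independent of these points, with $P|\Gamma|\le W$ for all $\Gamma\in\mathcal F$. Suppose that $\mathcal F$ is covered by $e^\Lambda$ brackets $[\Gamma^-,\Gamma^+]$ with $|\Gamma^\pm|\le C$ and $P(\Gamma^+-\Gamma^-)\le1/n$. Then w.o.p.*
$$\sup_{\Gamma\in\mathcal F}|P_m\Gamma-P\Gamma|\le C\big(\sqrt{W\Lambda/m}+\Lambda/m\big).$$

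*Proof.* Each endpoint of a bracket that meets $\mathcal F$ has variance at most $C(W+1/n)$. Apply Bernstein's inequality and a union bound over the endpoints. ∎

With one exception, our classes are built from indicators of neighborhoods, shells or balls, indexed by a point of a compact set. Moving the index by $n^{-3}$ changes these sets only within a set of probability $O(n^{-3})$. Hence $\Lambda=\log^2n$ suffices. In particular, if $mW\ge\log^2n$, then w.o.p., uniformly for $x$ in a compact set,
$$\#\{j\le m:\ y_j\in Y,\ |K(x,y_j)|\le W\}\le CmW. \tag{4}$$

**Lemma 7 (Volumes as coordinates).** *Let $K(p,q)=0$. For sufficiently small neighborhoods $U$ of $p$ and $Y$ of $q$, and continuous $v$ supported in $Y$, put*
$$F_v(x):=\int A(x,y)v(y)\,dy .$$
*Then $\|\nabla F_v\|_{C^\gamma(U)}\le C_\gamma\|v\|_{C^\gamma}$ for $\gamma=\alpha$ and for all integers $\gamma\ge0$. If $v$ converges uniformly, then $F_v$ converges in $C^1(U)$.*

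*Now let $q_1,\dots,q_D\in S(p)$ have linearly independent gradients $\nabla_1K(p,q_k)$, and let $Y_k\ni q_k$ be sufficiently small. If $v_k\ge0$ is supported in $Y_k$ and $v_k(q_k)>0$, then in the limit model $(F_{v_1},\dots,F_{v_D})$ has an invertible derivative at $p$.*

*Proof.* In suitable coordinates near $q$, the set $N(x)$ is $\{y_D\le\sigma(x,y')\}$ with $\sigma$ smooth. Therefore
$$\nabla F_v(x)=\int v\big(y',\sigma(x,y')\big)\,\nabla_x\sigma(x,y')\,dy' .$$
This gives the bounds and the convergence. The vector $\nabla_x\sigma$ is a positive multiple of $-\nabla_1K$. So $\nabla F_{v_k}(p)$ is nonzero, and its direction tends to that of $-\nabla_1K(p,q_k)$ as $Y_k$ shrinks, uniformly in $v_k$. ∎

The next lemma is the source of the gain in Lemma 3. It assumes no regularity of $\beta$ in its second argument.

**Lemma 8 (Two transversal averages).** *Let $K(p,q)=0$, and let $r$ be a component of the term (b) in a good level-$t$ chart at $q$ that avoids $\nabla_2K(p,q)$. There are fixed neighborhoods $U$ of $p$ and $Y$ of $q$ with the following property. Suppose $b(x,y,\tau)$ is bounded in $C^\alpha$ as a function of $(x,y)$, uniformly in $\tau$, and vanishes unless $y\in Y$ and $|\tau|\le C$. Then for every $W>0$,*
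$$H(x):=\frac1W\int b\big(x,y,K(x,y)/W\big)\,r(y)\,dy\qquad\text{satisfies}\qquad\|H\|_{C^\alpha(U)}\le C\delta_t .$$

*Proof.* Write $r(y)=\frac1{W'}\int_Z\beta(y,z,K(y,z)/W')\,dz$. By Fubini's theorem, $H(x)=\int_ZI(x,z)\,dz$, where
$$I(x,z):=\frac1{WW'}\int b\big(x,y,K(x,y)/W\big)\,\beta\big(y,z,K(y,z)/W'\big)\,dy .$$

Fix $z_0\in Z$. The vectors $\nabla_2K(p,q)$ and $\nabla_1K(q,z_0)$ are linearly independent. Complete them to a basis with linear forms $l_3,\dots,l_D$, and consider the map
$$y\mapsto u=\big(K(x,y),\,K(y,z),\,l_3(y),\dots,l_D(y)\big).$$
For $(x,z)$ near $(p,z_0)$, this map has an inverse $y(x,z,u)$ on a fixed box $R$. The inverse is smooth in all variables with bounded derivatives, and its image contains a fixed neighborhood of $q$. Cover $Z$ by finitely many such neighborhoods of points $z_0$, and choose $U$ and $Y$ to work for all of them.

After the change of variables,
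$$I(x,z)=\frac1{WW'}\int_R b\big(x,y(x,z,u),u_1/W\big)\,\beta\big(y(x,z,u),z,u_2/W'\big)\,|\det\nabla_uy|\,du .$$
The rapidly varying arguments $u_1/W$ and $u_2/W'$ no longer involve $x$. So for each $u$, the integrand has $C^\alpha$ norm at most $C\delta_t$ as a function of $x$. It vanishes unless $|u_1|\le CW$ and $|u_2|\le CW'$, and this part of $R$ has volume at most $CWW'$. Hence $\|I(\cdot,z)\|_{C^\alpha(U)}\le C\delta_t$. Integrating over $Z$ finishes the proof. ∎

### A.2 Proof of Lemma 1

*Gates.* Let $\Delta(x,\tilde x):=P(N(x)\triangle N(\tilde x))$. By (3), this function is locally Lipschitz, uniformly in $n$. It converges locally uniformly to its analogue $\Delta^\infty$ in the limit model.

By (ii), $\Delta^\infty(p,x)>0$ for $x\ne p$. Outside the compact set $N(N(p))$, the neighborhoods of $x$ and $p$ are disjoint, so there $\Delta^\infty(p,x)\ge P^\infty(N(p))>0$. We may therefore choose a rational $c>0$ such that $P^\infty(N(p))\ge4c$ and $\Delta^\infty(p,\cdot)\ge4c$ outside $U$.

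W.o.p. some landmark $a$ lies within $(\log n)^{-1/D}$ of $p$. Take a fixed compact set containing $N(N(a))$ for all large $n$. On this set, Lemma 6 and $m_0\ge h^{-5D}$ give
$$\widehat\Delta(a,\cdot)=\Delta(a,\cdot)+O(h^2)=\Delta^\infty(p,\cdot)+o(1).$$
Outside it, both $\widehat\Delta(a,\cdot)$ and $\Delta(a,\cdot)$ are at least $3c$.

Put $\psi:=(2c-\Delta(a,\cdot))_+$. Then $\psi$ and $\widehat\psi$ vanish outside $U$ and differ by $O(h^2)$. The function $\psi$ is Lipschitz, and it converges uniformly to a function that equals $2c$ at $p$. Hence $\{\widehat\psi>0\}$ is the required gate.

*The initial chart.* By (iii), choose $q_1,\dots,q_D\in S(p)\cap\Omega$ and neighborhoods $Y_k$ with compact closures in $\Omega$, as in Lemma 7. Construct $\psi_k$ and $\widehat\psi_k$ at $q_k$, supported in $Y_k$. Let $F:=(F_{\psi_kf})_{k\le D}$.

By Lemma 7, $F$ is bounded in $C^{1,\alpha}$ near $p$. It converges in $C^1$ to a map with invertible derivative at $p$, and this limit is bi-Lipschitz on a small ball. By Lemma 6, the map (1) equals $F+O(h^2)$ on that ball.

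Set $\Psi:=\varphi_h*F$ on a slightly smaller ball, and set $r:=0$. Property (a) follows from the standard bounds for mollification. Since $\varphi$ is even, $|F-\Psi|\le Ch^{1+\alpha}=C\eta\delta_0$, which gives (c). Finally, take a gate at $p$ inside the ball. ∎

### A.3 Proof of Lemma 2

*The box.* Put $\widetilde K_x(z):=K(x,\Psi^{-1}(z))$. After a signed permutation of the label coordinates, the limit of $\partial_D\widetilde K_p$ is positive at $\Psi^\infty(q)$. Choose $J$ short, then $Q'$ much smaller, and then $U$ small. For large $n$, the following then holds on a fixed box $Q^+$ slightly larger than $Q$:

* $\Psi^{-1}$ is defined on $Q^+$ and maps it into $Y\cap G$, within a fixed compact subset of $\Omega$;
* $c\le\partial_D\widetilde K_x\le C$ for all $x\in U$;
* the zero set of $\widetilde K_x$ is the graph of a function $g_x$ with values in the middle third of $J$.

The claims about inside points follow from $|\Phi-\Psi|\le C\delta_t$ and the injectivity of $\Psi$.

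The bounds $|\nabla^j\Psi|\le C_jh^{1-j}$, for $j\ge1$, say that the rescaled map $z\mapsto h^{-1}\Psi(hz)$ has bounded derivatives of every positive order. This property is preserved by nondegenerate inversion, by composition and by taking implicit functions. Hence $|\nabla^jg_x|\le C_jh^{1-j}$.

*Feasibility.* Expand $g_x$ in tensor Chebyshev polynomials on $Q'$. Integration by parts in the angular variables bounds the coefficient of index $\mathbf k\ne0$ by $C_j(h|\mathbf k|)^{-j}$. The corresponding basis function has $C^1$ norm $O(|\mathbf k|^2)$. Let $\pi^*$ be the truncation at degree $d$. For a large constant $j$,
$$\|\pi^*-g_x\|_{C^1(Q')}\le C_jh^{-j}d^{\,D+1-j}\le C_jh^{\,j-2D-2}\le 1/n .$$
Labels differ from $\Psi$ by at most $C\delta_t\le C\delta_s$, and $g_x$ is Lipschitz. So if $B$ is a large constant, $\pi^*$ is feasible at every stage whose answers are correct.

*Every feasible polynomial is accurate.* Markov's inequality for polynomials gives $\|\nabla\varpi\|_\infty\le Cd^2\|\varpi\|_\infty$ on a box with sides bounded below, when $\varpi$ has degree at most $d$ in each variable. Since $d^2h^5\to0$, we obtain:

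> $(*)$ If $\varpi\le a$ on one $Ch^5$-dense subset of the box and $\varpi\ge-a$ on another, then $|\varpi|\le2a$ on the box.

Applying $(*)$ to the partial derivatives shows that $\pi_s$ is $CB$-Lipschitz on $Q'$.

Let $Q''$ be $Q'$ with a margin of width $C\delta_t$ removed, and divide $Q''$ into cells of side $\asymp h^5$. Over each cell consider the two regions
$$g_x(z')-\delta_s<z_D\le g_x(z')\qquad\text{and}\qquad g_x(z')<z_D\le g_x(z')+\delta_s .$$
The expected number of $j\le m_s$ with $\Psi(y_j)$ in a given region is of order $m_s\delta_sh^{5(D-1)}\ge h^{-5}$. By Lemma 6, w.o.p. all these regions are occupied, for all $x\in U$. The occupying points are inside, because of the margin.

Take $z=\Psi(y_j)$ in a lower region. Then $A(x,y_j)=1$. The constraint for $y_j$ and the Lipschitz bound give $\pi_s(z')\ge\pi^*(z')-C\delta_s$. Points in upper regions similarly give $\pi_s(z')\le\pi^*(z')+C\delta_s$. By $(*)$, $|\pi_s-\pi^*|\le C\delta_s$ on $Q''$. The Lipschitz bounds extend this to $Q'$. This proves (a) at stage $s$.

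*The margin rule.* Let $y$ be inside, and let $z=\Psi(y)$. By (a),
$$\Phi_D(y)-\pi_s(\Phi'(y))=z_D-g_x(z')+O(\delta_s).$$
Moreover, $z_D-g_x(z')$ has the sign of $K(x,y)$ and comparable size. Taking $B'$ large proves (b). The answers at stage $s+1$ are therefore correct, and (a) and (b) hold for all $s\le t$ by induction.

*Queries.* Stage $0$ uses at most $m_0=O(h^{-5D-2})$ queries. By (b) and (4), stage $s\ge1$ uses at most $Cm_s\delta_{s-1}=O(h^{-5D}/\eta)$. Both bounds are $O(h^{-6D})$. ∎

### A.4 Proof of Lemma 3

Write $\delta=\delta_t$, $m=m_t$ and $W=\delta/\eta^2$. We will use the relations
$$\delta/h\le\eta^4,\qquad h^\alpha=\eta^5,\qquad W\le h,\qquad 1/m\le\delta h^{5D}. \tag{5}$$

*Step 0: choices.* Fix $p$ and $\xi$. At most one of the $D+1$ gradients in (iii) is parallel to $\xi$. So there are $q_1,\dots,q_D\in S(p)\cap\Omega$ such that the vectors $\nabla_1K(p,q_k)$ are linearly independent and none is parallel to $\xi$.

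At each $q_k$, take a good level-$t$ chart that avoids $\nabla_2K(p,q_k)$. Choose a neighborhood $Y_k$ of $q_k$ small enough for Lemmas 7 and 8. Require also that $\nabla_1K(p,y)$ and $\xi$ be linearly independent for all $y$ in the closure of $Y_k$. Apply Lemma 2 with $Y_k$, and choose $w$ positive at $\Psi^\infty(q_k)$. Let $U$ be a neighborhood of $p$ that works for all these lemmas and all $k$.

We now fix $k$ and drop it from the notation. We condition on the data defining the old chart, which is independent of the fresh batch. All estimates are uniform over $x\in U$.

*Step 1: the weights.* Near $Q$, the random point $\Psi(y)$ has density
$$\mu=(f/|\det\nabla\Psi|)\circ\Psi^{-1}.$$
This density is bounded below and bounded in $C^\alpha$. The number of labels in a ball of radius $h$ lies between the numbers of points $\Psi(y)$ in the concentric balls of radii $h\pm C\delta$. By Lemma 6, near the support of $w$,
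$$|\widehat\mu-\mu|\le C\Big(\delta/h+h^\alpha+\log n/\sqrt{mh^D}\Big)\le C\eta^4 .$$
Hence $(w/\widehat\mu)(\Phi(y))=(w/\mu)(\Psi(y))+O(\eta^4)$.

By Lemma 2(a), the factor $A(x,y)-\chi_x(\Phi(y))$ in (2) vanishes, wherever either weight is nonzero, unless $|K(x,y)|\le CW$. By (4), at most $CmW$ batch points satisfy this. Replacing the weights by $(w/\mu)(\Psi(y))$ therefore changes $\widehat F(x)$ by $O(\eta^4W)=O(\eta^2\delta)$.

*Step 2: the sampling error.* The polynomial $\pi_t$ depends on the batch, so we need a uniform bound. Consider all functions
$$y\mapsto(w/\mu)(\Psi(y))\,\Big(A(x,y)-\big(\varphi_W*\mathbf 1\{z_D\le\pi(z')\}\big)(\Phi(y))\Big),$$
where $x\in U$, the polynomial $\pi$ has degree at most $d$ in each variable, and $|\pi-g_x|\le C\delta$ on $Q'$. These functions are bounded, and each is supported on a set of probability $O(W)$.

The Chebyshev coefficients of $\pi$ are bounded. Round them and $x$ to a sufficiently fine inverse-polynomial precision. This gives $\exp(Cd^{D-1}\log n)\le\exp(h^{-2D})$ brackets. By Lemma 6 and (5), the empirical average differs from its expectation by at most
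$$C\Big(\sqrt{Wh^{-2D}/m}+h^{-2D}/m\Big)\le C\delta h^{3D/2}/\eta\le C\eta^2\delta .$$

Let $u:=(r+e)\circ\Psi^{-1}$, so that $|u|\le C\delta$. The expectation equals
$$\int w(z)\big(\mathbf 1\{z_D\le g_x(z')\}-\chi_x(z+u(z))\big)\,dz .$$
Adding the first term of (2), we get
$$\widehat F(x)=F_v(x)-\int w(z)\big(\chi_x(z+u(z))-\chi_x(z)\big)\,dz+O(\eta^2\delta), \tag{6}$$
where $v:=(w\circ\Psi)\,|\det\nabla\Psi|$.

*Step 3: linearization.* The integrand in (6) is supported within distance $CW$ of the graph of $g_x$, a set of volume $O(W)$. Also $|\nabla^2\chi_x|\le CW^{-2}$. So we may replace $\chi_x(z+u)-\chi_x(z)$ by $\nabla\chi_x(z)\cdot u$, at a cost of $O(\delta^2/W)=O(\eta^2\delta)$.

Next we approximate $\nabla\chi_x(z)$. Let $\nu:=\nabla\widetilde K_x(z)$. In the ball of radius $W$ about $z$, compare the set $\{\zeta:\zeta_D\le\pi_t(\zeta')\}$ with the half-space
$$\{\zeta:\widetilde K_x(z)+\nu\cdot(\zeta-z)\le0\}.$$
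By Lemma 2(a) and the $C^{1,\alpha}$ bound on $\widetilde K_x$, they differ in volume at most $CW^{D-1}(\delta+W^{1+\alpha})$. Let $\lambda$ be the one-dimensional marginal of $\varphi$. Since $|\nabla\varphi_W|\le CW^{-D-1}$,
$$\nabla\chi_x(z)=-\frac1W\,\lambda\!\left(\frac{\widetilde K_x(z)}{W|\nu|}\right)\frac{\nu}{|\nu|}+O\!\left(\frac{\delta/W+W^\alpha}{W}\right).$$
By (5), the last term is $O(\eta^2/W)$. It is present only on a set of volume $O(W)$, so it contributes $O(\eta^2\delta)$ to (6).

Now return to the variable $y=\Psi^{-1}(z)$. Then $\nu=\nabla\Psi(y)^{-\top}\nabla_2K(x,y)$. Define
$$b(x,y,\tau):=v(y)\,\lambda(\tau/|\nu|)\,\nu/|\nu| .$$
This function is bounded in $C^\alpha$ in $(x,y)$, uniformly in $\tau$. It vanishes unless $y\in Y$ and $|\tau|\le C$. We have shown that
$$\widehat F=F_v+H+r^{\rm new}+O(\eta^2\delta), \tag{7}$$
where
$$H(x):=\frac1W\int b\Big(x,y,\frac{K(x,y)}W\Big)\cdot r(y)\,dy,\qquad r^{\rm new}(x):=\frac1W\int b\Big(x,y,\frac{K(x,y)}W\Big)\cdot e(y)\,dy .$$

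*Step 4: the new decomposition.* By Lemma 8, $\|H\|_{C^\alpha(U)}\le C\delta$. On a slightly smaller neighborhood of $p$, put
$$\Psi^{\rm new}:=F_v+\varphi_h*H,\qquad e^{\rm new}:=\widehat F-\Psi^{\rm new}-r^{\rm new}.$$
We check the three parts of Definition 1 at level $t+1$, where $\delta_{t+1}=\eta\delta$.

For (c), we have $|H-\varphi_h*H|\le C\delta h^\alpha$. So (7) gives $|e^{\rm new}|\le C\eta^2\delta=C\eta\delta_{t+1}$.

For (b), take $\beta(x,y,\tau):=b(x,y,\tau)\cdot e(y)$, and let $Z$ be the closure of $Y$. The $C^\alpha$ norm of $\beta$ in $x$ is at most $C\sup|e|\le C\delta_{t+1}$. The direction $\xi$ is avoided by Step 0.

For (a), property (a) of the old chart gives $\|v\|_{C^\alpha}\le C$ and $\|v\|_{C^j}\le C_jh^{-j}$. By Lemma 7, $\nabla F_v$ satisfies the same bounds. The mollified term satisfies
$$\|\nabla(\varphi_h*H)\|_{C^\alpha}\le C\delta/h\le C\eta^4,\qquad\|\nabla(\varphi_h*H)\|_{C^j}\le C_j\eta^4h^{-j}.$$
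In particular, it tends to $0$ in $C^1$.

The function $v$ converges uniformly to a fixed nonnegative function that is positive at $q_k$. By Lemma 7, the $D$ new coordinates together converge in $C^1$ to a fixed map with invertible derivative at $p$. Shrink $U$ to a ball on which this map is bi-Lipschitz, and take a gate inside it by Lemma 1. ∎

### A.5 Proofs of Lemma 4 and Theorem 1

*Proof of Lemma 4.* By Lemmas 1 and 3, there is a good level-$T$ chart at every point of $\Omega$. Each is built from finitely many gates, charts and batches.

The set $\mathcal E:=\{(p,q):p\in\mathcal X,\ K^\infty(p,q)\le0\}$ is a compact subset of $\Omega\times\Omega$. Choose a patch around each $(p,q)\in\mathcal E$ as follows.

* If $K^\infty(p,q)<0$, take gates at $p$ and $q$ so small that $K<0$ on their product.
* If $K^\infty(p,q)=0$, take a good level-$T$ chart at $q$, apply Lemma 2, and take a gate at $p$ inside the resulting set $U$.

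Each patch contains a fixed neighborhood of $(p,q)$, so finitely many patches cover an open set containing $\mathcal E$. For large $n$, they cover every pair with $x\in\mathcal X$ and $A(x,y)=1$. The answer $0$ outside the patches is therefore correct. The answers inside the patches are correct by construction and by Lemma 2(b).

This plan uses $O(1)$ batches, each of size $o(n)$, so the batches can be disjoint. Computing all labels costs $O(h^{-6D})$ queries per point. By Lemma 2(b), and by (4) applied to the whole sample, each $x$ has at most $Cn\delta_T\le Ch^{-6D-1}$ undecided partners. For large $n$, the total is at most $nh^{-7D}=n^{1+\theta/2}$, so the plan is not abandoned.

All boxes and constants can be taken rational and independent of $n$. Each of the $O(1)$ landmarks takes $O(\log\log n)$ bits to name. Hence this plan is among those tried, and one candidate is correct. The correct candidate agrees with every answer in step 2. Any other candidate fails the query that compares it with the correct one. ∎

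*Proof of Theorem 1.* For (a), apply Lemma 4 with $\mathcal X=M$ and $I=\{1,\dots,n\}$.

For (b), let $\mathcal X:=\{x:P(N(x))\ge\kappa/2\}$. This set is closed. It is contained in $N(\mathcal K)$ for any compact $\mathcal K$ with $P(\mathcal K)>1-\kappa/2$, so it is compact.

Query every point against $\lceil\log^2n\rceil$ other points. Let $I$ index the points for which at least a fraction $3\kappa/4$ of the answers are $1$. By Hoeffding's inequality, w.o.p. these points all lie in $\mathcal X$, and they include every vertex of degree at least $\kappa n$. Lemma 4 recovers their rows. These rows determine the core-points, the edges among them, and the edges from them to border points. ∎

### A.6 Proofs of Lemma 5 and Theorem 2

Under Assumption 2, give $M$ the Riemannian metric equal to half the Hessian of $\rho(x,\cdot)$ at $x$. In normal coordinates at a point $a$, Taylor's theorem gives
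$$\epsilon^{-2}K\big(\exp_a(\epsilon u),\exp_a(\epsilon v)\big)\longrightarrow|u-v|^2-1\qquad(\epsilon\to0). \tag{8}$$
The convergence is in $C^\infty$ on compact sets, uniformly in $a$. For small $\epsilon$, every $N(x)$ lies between the balls of radii $0.9\epsilon$ and $1.01\epsilon$ about $x$.

*Proof of Lemma 5.* (a) Condition (i) is immediate. The set $S(x)\cap\Omega$ is a nonempty open piece of a sphere. It contains $D+1$ points in general directions from $x$, which gives (iii). It is not contained in $S(\tilde x)$ when $\tilde x\ne x$. Take a point of it outside $S(\tilde x)$, and move that point slightly to the appropriate side of $S(x)$. This gives (ii).

(b) Conditions (i) and (iii) are stable under small $C^1$ perturbations, so they follow from (8). For (ii), rescale about $x$. If $\tilde x$ is at rescaled distance at least $3$, take $y=x$. If it is at a position $u$ with $c\le|u|\le3$, use (8) and compactness.

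It remains to treat $0<|u|<c$, for a small constant $c$. Let $y\in S(x)$ lie in the direction of $u$. The derivative of $K(\cdot,y)$ along the segment from $0$ to $u$ is negative, so $K(\tilde x,y)<0$. Moving $y$ slightly out of $N(x)$ gives (ii). ∎

*Proof of Theorem 2.* Let $L:=\lceil C_0\epsilon^{-D}\log n\rceil$. If $L\ge n$, query all pairs. Otherwise, let $E$ consist of the first $L$ points, and query every pair that meets $E$. This takes at most $nL$ queries. With probability $1-O(1/n)$, the set $E$ is $\epsilon/10$-dense, and every ball of radius $12\epsilon$ contains $O(\log n)$ of its points. Condition on such an $E$.

For $a\in E$, let $U_a$ be the union of the sets $N(b)$ over all $b\in E$ within ten hops of $a$ in the graph on $E$. Following geodesics in steps of length $\epsilon/2$ shows that $U_a$ contains the ball of radius $5\epsilon$ about $a$. It is contained in the ball of radius $12\epsilon$.

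Let $V_a$ be the set of sample points outside $E$ that lie in $U_a$. Let $I_a\subseteq V_a$ consist of those adjacent to $a$. Both sets are known from the queries already made. Every point outside $E$ belongs to some $I_a$, and all its neighbors outside $E$ then belong to $V_a$. Also $\sum_a|V_a|=O(n\log n)$.

If $|V_a|\le n^{\theta/2}$, query all pairs in $V_a$. Otherwise, run Algorithm 2 on the dataset $V_a$, with the rows $I_a$ and the parameter $\theta/2$. In either case the cost is at most $n^{\theta/2}|V_a|$. The total over all $a$ is $O(n^{1+\theta})$.

It remains to bound the probability that a local run fails. Given $E$ and the indices in $V_a$, the points of $V_a$ are i.i.d. from $P$ conditioned on $U_a$. We claim that for large $n$, each run fails with conditional probability at most $|V_a|^{-4/\theta}\le n^{-2}$, uniformly over the conditioning. A union bound over $a$ then proves the theorem.

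Suppose the claim is false, and take a sequence of violating instances with increasing sample sizes. Rescale each as in (8). Using a symmetric cutoff, modify the kernel away from the rescaled data so that it equals $|u-v|^2-1$ outside a fixed compact set.

The rescaled densities are uniformly bounded and supported in the ball of radius $12$. On the open ball $\Omega$ of radius $4$, they are bounded below and their $C^\alpha$ seminorms tend to $0$. So a subsequence converges in the sense of Section A.1. By Lemma 5(a), the limit satisfies Assumption 1.

Apply Lemma 4 with $\mathcal X$ the closed ball of radius $2$. Along the subsequence, the failure probability is $|V_a|^{-\omega(1)}$. This is a contradiction. ∎

### A.7 Proof of Theorem 3

Let $k:=\lceil Vn\rceil$. The mass of a neighborhood is
$$g(x):=P(N(x))=V\big(1+\tfrac12c_\epsilon\cos2\pi x^{(1)}\big),\qquad \tfrac12\le c_\epsilon\le1 .$$

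**(a)** Fix the algorithm's random bits, so that its set of queries is fixed. Let $\mathcal B$ be the set of samples on which it fails. Let $T_i$ be the map that moves $x_i$ by $1/n$ in the second coordinate. This map preserves the law of the sample.

Let $E_{ij}$ be the event that $x_i$ has degree $k-1$, and that $T_i$ creates the edge $ij$ and changes no other pair. Then $\Pr(E_{ij})\ge c/n^2$, as the product of the following conditional probabilities:

* $|g(x_i)-V|\le n^{-1/2}$, with probability at least $cn^{-1/2}$;
* $x_j$ lies in the region that $N(x_i)$ gains, with probability at least $c/n$;
* no other point lies in the region gained or lost, with probability at least $c$;
* the degree is exactly $k-1$, with probability at least $cn^{-1/2}$, by Stirling's formula.

Suppose $ij$ is not queried and the sample $X$ lies in $E_{ij}$. Then $X$ and $T_iX$ give the same answers but have different core-points, so one of them lies in $\mathcal B$. For each $i$, the events $E_{ij}$ are disjoint. Let $Z_l$ be the number of vertices of degree $l$. Summing over the unqueried pairs and using the invariance under $T_i$, we get
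$$c\le\mathbb E\big[\mathbf 1_{\mathcal B}\,(Z_{k-1}+Z_k)\big].$$
By the Cauchy–Schwarz inequality, it suffices to prove that $\mathbb EZ_l^2\le C$ for $l\in\{k-1,k\}$.

Condition on $x_1$ and $x_2$. Let $\varrho$ be their distance, and let $\gamma:=\max_{i\le2}|g(x_i)-V|$. Split the other points into two halves, and consider the contribution of one half to the pair of degrees.

Every value of this contribution has probability at most $Cn^{-1/2}(n\varrho)^{-1/2}$. Indeed, its first coordinate is binomial. Given the points that fall in $N(x_1)$, its second coordinate is a constant plus a binomial with success probability at least $c\varrho$. This binomial has at least $cn$ trials, except on an event of exponentially small probability.

If both degrees equal $l$, then the contribution of one half deviates from its mean by at least $n\gamma/2-O(1)$. Apply Hoeffding's inequality to that half, and the previous bound to the other half. This gives
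$$\Pr(\text{both degrees equal }l\mid x_1,x_2)\le Cn^{-1}\varrho^{-1/2}e^{-cn\gamma^2}.$$
Bound $\varrho$ below by the distance between the second coordinates. Integrating over these coordinates then gives a constant. Integrating over each of the two first coordinates gives $O(n^{-1/2})$. So the unconditional probability is $O(n^{-2})$. The same argument for one point gives $O(n^{-1})$. Hence $\mathbb EZ_l^2\le C$.

**(b)** Fix $i$, and let $q:=\lfloor1/(20V)\rfloor$. Simulate the algorithm with every query involving $i$ answered by $0$. This simulation is independent of $x_i$. So $x_i$ is adjacent to one of its first $q$ partners in the simulation with probability at most $\frac32qV\le0.075$. Outside this event, the real run either makes more than $q$ queries involving $i$ or coincides with the simulation.

Since $nV\to\infty$, with probability $1-o(1)$ the point $x_i$ is a core-point exactly when $\cos2\pi x_i^{(1)}>0$. The latter event has probability $\frac12+\frac1{2\pi}<0.66$, and it is independent of the simulation. So for large $n$, the simulation classifies $x_i$ correctly with probability at most $0.67$.

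The real run therefore makes more than $q$ queries involving $i$ with probability at least $0.9-0.075-0.67>0.15$. Summing over $i$ gives $\Omega(n/V)$ queries in expectation.

**(c)** Let $\varrho:=n^{-2/(2D-1+\ell)}$. In the product of two tori, choose $R\asymp\varrho^{-(2D-1)}$ balls of radius $\varrho$ centered on $\{K_0=0\}$. Choose them so that the balls and their images under $(x,y)\mapsto(y,x)$ are all disjoint.

Independently in each ball, with probability $1/2$, subtract from $K_0$ a smooth nonnegative bump of height $c\varrho^\ell$, together with its mirror image. For small $c$, the result is within $a$ of $K_0$ in $C^\ell$.

One bump changes $A$ on a set of pairs of measure $\asymp\varrho^{2D-1+\ell}=n^{-2}$. The sections of this set have measure $O(\varrho^{D-1+\ell})=O(1/n)$. So the number of sample pairs in the set has mean bounded below and a bounded second moment. It is therefore positive with probability at least some $c'>0$. In that case, call the ball *active*.

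With probability at least $c'/2$, at least $c'R/2$ balls are active. An algorithm that makes fewer than $c'R/2$ queries then leaves some active ball untouched, even if it knows all the positions. Conditionally on its answers, it is wrong about that ball with probability at least $1/2$. Its failure probability is thus at least $c'/4$, and $R\asymp n^{2(2D-1)/(2D-1+\ell)}$. ∎
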